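\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\runin}[1]{\vspace{0.1in}\noindent\textbf{#1}}

\begin{document}
\title{Short Proofs on the Complexity of Equilibria in\\ Combinatorial Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dobzinski, Fu and Kleinberg proved that in simultaneous second price auctions with two identical XOS bidders, a deterministic algorithm needs exponentially many value, demand and XOS queries to find a \emph{traditional} equilibrium, that is, one whose bids are given by the XOS oracles. We give a short and self-contained proof, which also covers randomized algorithms. It needs no isoperimetric inequality and no simulation of demand queries by value queries.

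We also shorten the proofs of their two other theorems on pure no-overbidding equilibria. With a constant number of submodular bidders, or any number of budget additive bidders, polynomially many value queries turn any allocation into an equilibrium without loss of welfare. With two subadditive bidders, finding an equilibrium takes exponential communication.
\end{abstract}

\section{Introduction}

Selling many items through separate, simultaneous auctions is a simple substitute for a full combinatorial auction. Starting with Christodoulou, Kov\'acs and Schapira \cite{CKS}, a line of work has shown that the equilibria of such games have good welfare when the valuations exhibit no complements. Dobzinski, Fu and Kleinberg \cite{DFK} asked how hard these equilibria are to find, and proved one theorem each for submodular, subadditive and XOS bidders. Our main purpose is to give a simple proof of the XOS theorem, the most involved of the three. We give simpler proofs of the other two as well. The three proofs can be read independently.

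\runin{The Setting.} There are $n$ bidders and a set $M$ of $m$ items. Bidder $i$ has a monotone valuation $v_i:2^M\to\mathbb R$ with $v_i(\emptyset)=0$, and places a bid $b_i(j)\geq 0$ on every item $j$. Each item goes to a highest bidder, who pays the highest competing bid. A bidder's profit is his value minus his payment. For a vector $x$ indexed by items we write $x(S)=\sum_{j\in S}x(j)$. Throughout, an \emph{equilibrium} is a pure Nash equilibrium with \emph{no overbidding}: $b_i(S)\leq v_i(S)$ for all $i$ and $S$.\footnote{The equilibria we construct withstand all deviations, and the deviations we use to rule out equilibria never overbid. So it does not matter whether a deviating bidder may overbid. The rule for breaking ties between bids does not matter either.}

Write $v(j|S)=v(S\cup\{j\})-v(S)$. A valuation is \emph{submodular} if $v(j|S)$ does not increase as $S$ grows, and \emph{subadditive} if $v(S\cup T)\leq v(S)+v(T)$ for all $S,T$. It is \emph{budget additive} if $v(S)=\min\{B,\sum_{j\in S}v(\{j\})\}$ for some budget $B$; such valuations are submodular. It is \emph{XOS} if $v(S)=\max_a a(S)$, where $a$ ranges over a list of nonnegative vectors called \emph{clauses}. A \emph{value query} asks for $v(S)$. A \emph{demand query} specifies prices $p$ and asks for a bundle maximizing $v(S)-p(S)$. An \emph{XOS query} asks for a clause $a$ with $a(S)=v(S)$.

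\runin{Submodular and Subadditive Bidders.} An instance is \emph{$t$-restricted} if every item $j$ has at most $t$ \emph{competitors}, meaning bidders with $v_i(\{j\})>0$. One can always take $t=n$. The first theorem of \cite{DFK} is algorithmic.

\runin{Theorem:} Suppose that the bidders are budget additive, or that they are submodular and the instance is $t$-restricted for a constant $t$. From any allocation, polynomially many value queries suffice to compute an equilibrium with at least the same welfare.

\vspace{0.1in}\noindent We keep the stealing procedure of \cite{DFK}, and their idea of pricing first the items that are held by their strongest competitors. One lexicographic potential replaces their recursive algorithm and its double induction. For budget additive bidders a direct count replaces their classification of steals, and lowers the bound from $O(n^2m^2)$ to $O(nm^2)$ steals.

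\runin{Theorem:} For two subadditive bidders, exponential communication is required to decide whether an equilibrium exists, and also to find one under the promise that it does.

\vspace{0.1in}\noindent As in \cite{DFK}, we reduce from disjointness. Their proof relies on a set-pair system with controlled intersections. We use instead the half-size bundles of Nisan and Segal \cite{NS}, with a few extra items, and obtain a bound of $\Omega(2^m/\sqrt m)$.

\runin{XOS Bidders and a Hidden Walk.} With XOS bidders an equilibrium always exists, and the best-reply process of \cite{CKS} reaches one of the following kind.

\runin{Definition \cite{DFK}:} Fix an XOS oracle for each bidder. An equilibrium with allocation $(S_1,\ldots,S_n)$ is \emph{traditional} if each bidder $i$ bids on $S_i$ according to the clause that his oracle returns for $S_i$, and bids $0$ outside $S_i$.

\runin{Main Theorem:} An algorithm that uses value, demand and XOS queries, and finds a traditional equilibrium with probability at least $2/3$, makes $2^{\Omega(m)}$ queries in the worst case. This holds already for two bidders with the same XOS valuation.

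\vspace{0.1in}\noindent This is proved in \cite{DFK} for deterministic algorithms. Neither version says anything about equilibria that are not traditional. The proof in \cite{DFK} identifies traditional equilibria with local maxima on the odd graph. Building on \cite{BDO12}, it simulates each demand query by $O(m^{765})$ value queries. It then develops an isoperimetric inequality for the odd graph, and an adversary who keeps track of the components that the queries cut off. Local search on the odd graph was later used for other allocation problems \cite{PR,BDO18,BDN}. One could quote a general lower bound for local search, such as \cite{DR}, in place of the last step, but that only moves the work elsewhere.

We keep the connection to local search and change the graph. Our vertices are the bundles of about $m/3$ items, and two of them are adjacent when they are disjoint. We let a demand query reveal exponentially many values. All we need is that these values belong to subsets of a single set of about $2m/3$ items, and this follows by looking at the cheap items. The gain is that the graph has a random walk that, in just two steps, escapes any fixed set of this size except with exponentially small probability. A union bound then shows that an algorithm has to follow the walk one step at a time.

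Hiding a local optimum by means of a random walk is an idea of Aldous \cite{Aldous}, developed by Aaronson \cite{Aaronson}; our height function has the form used in \cite{Aaronson,DR}. Comparing a run of the algorithm with its runs on truncated inputs is a standard device in lower bounds for adaptive queries. The proof of the Main Theorem does not rely on any earlier result.

\section{Algorithms for Submodular Bidders}

We may assume that the initial allocation $(S_1,\ldots,S_n)$ assigns every item. Suppose that each bundle is ordered. The \emph{price} of $j\in S_i$ is $p(j)=v_i(j|P)$, where $P$ is the set of items that precede $j$ in $S_i$. A bidder $i$ can \emph{steal} an item $j\notin S_i$ if $v_i(j|S_i)>p(j)$. The stealing procedure of \cite{DFK} moves such an item to $i$, orders the bundles again, and repeats until no steal is possible. The following basic facts are theirs; we include the proof.

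\begin{claim}\label{claim-steal}
With submodular bidders, a steal strictly increases the welfare. If no steal is possible, then the bids in which each $i$ bids $p(j)$ on $j\in S_i$ and $0$ elsewhere form an equilibrium of welfare at least $\sum_i v_i(S_i)$.
\end{claim}

\begin{proof}
The thief gains more than $p(j)$, and by submodularity the owner loses at most $p(j)$. For the second statement, telescoping gives $p(S_i)=v_i(S_i)$, and together with submodularity it gives $p(T)\leq v_i(T)$ for $T\subseteq S_i$. So $i$ does not overbid. He wins all items of positive price in $S_i$ and pays nothing, so his profit is at least $v_i(S_i)$. A deviation that wins $T$ costs $p(T\setminus S_i)$, while
\[
v_i(T)\leq v_i(S_i)+\sum_{j\in T\setminus S_i}v_i(j|S_i)\leq v_i(S_i)+p(T\setminus S_i).\qedhere
\]
\end{proof}

In particular, if all values are multiples of $\Delta$ then there are at most $\sum_i v_i(M)/\Delta$ steals, which is the pseudo-polynomial bound of \cite{DFK}. Better bounds come from choosing the orders well.

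\begin{theorem}
The stealing procedure can be implemented with $\mathrm{poly}(m,n)$ value queries per iteration so that it makes:
\begin{itemize}
\setlength{\itemsep}{0pt}
\item fewer than $\binom{m+t-1}{t-1}$ steals on $t$-restricted instances with submodular bidders, after a preliminary reassignment that does not lower the welfare;
\item at most $nm(2m+1)$ steals on instances with budget additive bidders.
\end{itemize}
\end{theorem}

\begin{proof}[Proof for $t$-restricted instances]
Items without competitors can be ignored. Move each item whose owner is not a competitor to some competitor; this does not lower the welfare. Only competitors can steal, so from now on every owner is a competitor.

We order the bundles by \emph{placing} their items, one at a time, in lists $F_1,\ldots,F_n$ that start empty. Each item $j$ has a set $C_j$ of bidders, initially its competitors. The \emph{leader} of an unplaced item $j$ is the bidder $i\in C_j$ with the largest $v_i(j|F_i)$, with ties going to the smallest index. In each of $t$ rounds, do the following:
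\begin{enumerate}
\setlength{\itemsep}{0pt}
\item While some unplaced item is owned by its leader, append one such item to its owner's list.
\item For every item $j$ that is still unplaced, delete its leader from $C_j$.
\end{enumerate}
An owner is never deleted, so all items are placed within $t$ rounds. The \emph{profile} of the run is $(x_1,\ldots,x_t)$, where $x_\ell$ is the number of items placed in round $\ell$.

Suppose that $i$ now steals $j$. Then $i$ was deleted from $C_j$ in some round $\ell$, since otherwise, when $j$ was placed, we had $p(j)\geq v_i(j|F_i)\geq v_i(j|S_i)$. To order the new allocation, replay the old run through the placements of round $\ell$. This is legal: only the owner of $j$ has changed, $j$ is unplaced throughout, and $i$ was not its leader at the end of Step 1 in any earlier round. At this point $i$ is both the leader and the owner of $j$. Place $j$, and complete the run in any way.

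The new profile has the same $x_1,\ldots,x_{\ell-1}$ and a larger $x_\ell$. Thus every steal increases the profile lexicographically, and there are at most $\binom{m+t-1}{t-1}$ profiles.
\end{proof}

\begin{proof}[Proof for budget additive bidders]
Following \cite{DFK}, start with any orders, put each stolen item last in the thief's bundle, and leave the orders otherwise unchanged. The price of the stolen item rises, and by submodularity no price falls.

Fix a bidder $i$, and call $j$ \emph{full} if $i$ owns it and $p(j)=v_i(\{j\})$. A full item stays full until it is stolen. Its price then exceeds $v_i(\{j\})$, so it never returns to $i$. Hence the set of full items takes at most $2m+1$ values during the procedure.

Whenever $i$ steals, $v_i(S_i)$ is below his budget, so $S_i$ is exactly the set of full items. Once he steals $j$ while holding $S_i$, the price of $j$ stays at least $v_i(j|S_i)$, so the pair $(S_i,j)$ cannot recur. Therefore $i$ steals at most $m(2m+1)$ times.
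\end{proof}

\section{A Communication Lower Bound for Subadditive Bidders}

A protocol that finds an equilibrium must in particular let each bidder know his bundle.

\begin{theorem}
Consider two subadditive bidders with values in $\{0,1,2\}$. Deciding whether an equilibrium exists takes $\Omega(2^m/\sqrt m)$ bits of communication, and so does finding one when it is promised to exist. Both bounds hold for randomized protocols with error at most $1/3$.
\end{theorem}

We use the disjointness bound \cite{KS}: if two players each hold a subset of a universe of size $D$, then deciding with error at most $1/3$ whether the subsets intersect takes $\Omega(D)$ bits.

Let $m\geq 8$ and $k=\lfloor m/2\rfloor-2$. Split $M$ into a set $X$ of $2k$ items and sets $K_1,K_2$ of at least two items each. Bidder $i$ holds a family $\mathcal F_i$ of $k$-subsets of $X$. For $S\neq\emptyset$ let
\[
v_i(S)=\begin{cases}
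2 & \text{if $S$ meets $K_i$, and either $|S\cap X|>k$ or $S\cap X\in\mathcal F_i$;}\\
1 & \text{otherwise.}
\end{cases}
\]
This valuation is monotone, and it is subadditive because nonempty bundles are worth $1$ or $2$.

\begin{claim}
If some allocation gives both bidders value $2$, then an equilibrium exists. Conversely, every equilibrium gives both bidders value $2$.
\end{claim}

\begin{proof}
Given such an allocation, let each bidder bid $1/m$ on his own items and $0$ elsewhere. Nobody overbids, and both get their maximum value for free.

Now take any equilibrium, and let $Z=X\cup K_1$. Then $b_2(Z)\leq v_2(Z)=1$. Delete from $Z$ an item on which $b_2$ is largest. The remaining set $U$ has $b_2(U)<1$ and $v_1(U)=2$. Bidder $1$ can outbid bidder $2$ on all of $U$ with bids that total less than $1$, and so without overbidding. This earns him a profit of $2-b_2(U)>1$. Hence his value in the equilibrium is $2$, and the same holds for bidder $2$ by symmetry.
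\end{proof}

Both bidders can get value $2$ exactly when $\mathcal F_1$ intersects $\{X\setminus B: B\in\mathcal F_2\}$. Deciding existence is therefore disjointness with $D=\binom{2k}{k}=\Omega(2^m/\sqrt m)$. Finally, suppose that a protocol finds an equilibrium with $C$ bits whenever one exists. Run it for at most $C$ bits, and use $O(m)$ more to check whether it produced disjoint bundles of value $2$. This decides existence, and the theorem follows.

\section{A Query Lower Bound for XOS Bidders}

We prove the Main Theorem in the following form.

\begin{theorem}\label{thm-xos}
Let $m\geq 9$. Consider a deterministic or randomized algorithm that makes at most $q$ value, demand and XOS queries on instances with $m$ items. There is an instance with two bidders, who have the same XOS valuation and the same oracles, on which it finds a traditional equilibrium with probability at most
\[
(q+4)^2\,(3/4)^{\lfloor m/3\rfloor-3}.
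\]
In particular, success probability $2/3$ requires $q=\Omega\big((4/3)^{m/6}\big)$.
\end{theorem}

Part I turns a height function into a valuation whose traditional equilibria expose a local maximum. Part II limits what one query reveals about the heights. Part III chooses the heights.

\subsection{Proof part I: equilibria and local maxima}

Parts I and II work for any integer $k$ with $2\leq k\leq m/2$. Let
\[
c=\frac{k-1}{m-k+1}<1,\qquad \delta=\frac cm .
\]
A \emph{height function} assigns a number $h(A)\in(0,\delta]$ to every $k$-set $A\subseteq M$. A $k$-set is a \emph{local maximum} if no $k$-set disjoint from it is higher. Given $h$, let $v$ be the XOS valuation with the following clauses, where unspecified weights are $0$:
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item for every $(k-1)$-set, the clause with weight $1$ on each of its items;
\item for every $k$-set $A$, the clause $a_A$ with weight $(k-1+h(A))/k$ on each item of $A$;
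\item the \emph{flat} clause, with weight $c$ on every item.
\end{enumerate}
All weights are at most $1$, so $a_A(S)\leq k-1$ unless $A\subseteq S$. The flat clause gives at most $k-1$ to bundles of size at most $m-k+1$, and at least $k-1+c$ to all others. Hence
\[
v(S)=\begin{cases}
|S| & \text{if $|S|<k$ \quad ($S$ is \emph{small});}\\
k-1+\max\{h(A): A\subseteq S,\ |A|=k\} & \text{if $k\leq |S|\leq m-k+1$ \quad ($S$ is \emph{medium});}\\
c\,|S| & \text{if $|S|>m-k+1$ \quad ($S$ is \emph{large}).}
\end{cases}
\]
For a small bundle $S$ the XOS oracle returns a clause of the first kind whose support contains $S$. For a medium bundle it returns $a_A$, where $A$ is a highest $k$-subset of $S$. For a large bundle it returns the flat clause. The XOS oracle and the demand oracle break ties by any fixed order on the subsets of $M$, independent of $h$. Both bidders have the valuation $v$ and these oracles.

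\begin{proposition}\label{prop-eq}
Let $(S_1,S_2)$ be the allocation of a traditional equilibrium, with the bidders named so that $v(S_1)\leq v(S_2)$. Then $S_2$ is medium, and the oracle's clause for it is $a_A$ for a local maximum $A\subseteq S_2$.
\end{proposition}

\begin{proof}
In every other case we give bidder $1$ a deviation with profit above $v(S_1)$. Each deviation is bounded by a clause, so it does not overbid.

Suppose that $S_2$ is large. Then $|S_1|\leq k-2$, and bidder $2$ bids $c$ on each item of $S_2$. By bidding $1$ on the items of $S_1$ and on one item of $S_2$, bidder $1$ earns at least $|S_1|+1-c>v(S_1)$.

Suppose that $S_2$ is small. Then some $k$-set $B$ is disjoint from $S_2$. By bidding $a_B$, bidder $1$ wins $B$ for free, and $v(B)>k-1\geq v(S_2)\geq v(S_1)$.

So $S_2$ is medium, and bidder $2$ bids $a_A$ for some $A\subseteq S_2$ with $v(A)=v(S_2)$. If a $k$-set $B$ disjoint from $A$ were higher than $A$, then bidding $a_B$ would again win $B$ for free, with $v(B)>v(A)\geq v(S_1)$.
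\end{proof}

The proof does not assume that $S_1\cup S_2=M$. It therefore remains valid if we add bidders whose valuations are zero, and so does Theorem~\ref{thm-xos}.

\subsection{Proof part II: every query is a probe}

\begin{definition}
A \emph{probe} is a set $L\subseteq M$ with $|L|\leq m-k+1$. Its answer is the list of the heights of all $k$-subsets of $L$.
\end{definition}

\begin{lemma}\label{lemma-probe}
Each value, demand or XOS query to $v$ can be answered with at most one probe.
\end{lemma}

\begin{proof}
The values and clauses of small and large bundles do not depend on $h$. For a value or XOS query on a medium bundle, probe that bundle.

For a demand query with prices $p$, let $L=\{j: p(j)\leq\delta\}$. Suppose that a medium bundle $S$ maximizes the profit. Dropping an item from $S$ lowers its value by at most $\delta$, so $S\subseteq L$. Moreover $L$ is not large, for otherwise $L$ would be more profitable than $S$:
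\[
v(L)-v(S)\geq c-\delta=(m-1)\delta>(m-k)\delta\geq p(L\setminus S).
\]
So if $L$ is large, no medium bundle is a maximizer and no probe is needed. Otherwise we probe $L$. In both cases we know the value of every bundle that could be a maximizer, and hence we know the oracle's answer.
\end{proof}

\subsection{Proof part III: the power of probes}

Now let $k=\lfloor m/3\rfloor$ and $T=q+4$. Fix $k$ disjoint triples of items, and a set $A_1$ with one item from each triple. Define a random walk $A_1,\ldots,A_T$ as follows. To get $A_{t+1}$, replace each item of $A_t$ by one of the other two items of its triple, uniformly and independently. Consecutive sets are disjoint.

For $1\leq r\leq T$, the first $r$ sets of the walk determine a height function
\[
h_r(A)=\frac{\delta}{T}\cdot\begin{cases}
\max\{t\leq r: A_t=A\} & \text{if $A$ is one of $A_1,\ldots,A_r$;}\\
1/2 & \text{if it is not, and $A\cap A_1=\emptyset$;}\\
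1/3 & \text{otherwise.}
\end{cases}
\]
The hard instance uses $h_T$.

\begin{claim}\label{claim-unique}
The only local maximum of $h_T$ is $A_T$.
\end{claim}

\begin{proof}
A set last visited at time $t<T$ is lower than $A_{t+1}$. A set of the second kind is lower than $A_1$. A set $A$ of the third kind is lower than any $k$-set disjoint from $A\cup A_1$, and one exists because $m\geq 3k$.
\end{proof}

\begin{claim}\label{claim-escape}
For every fixed probe $L$ and $3\leq t\leq T$, we have $\Pr[A_t\subseteq L\mid A_1,\ldots,A_{t-2}]\leq(3/4)^{k-3}$.
\end{claim}

\begin{proof}
Within a triple, two steps lead to each of the three items with probability at least $1/4$. If $L$ omits $d$ items of the triple, then $A_t$ avoids them with probability at most $1-d/4\leq(3/4)^d$. The triples are independent. Finally, $L$ omits at least $k-1$ items, and at least $k-3$ of these lie in triples.
\end{proof}

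\begin{lemma}\label{lemma-walk}
Consider a deterministic algorithm that makes at most $T-2$ probes on every height function. When it is run on $h_T$, the probability that one of its probes contains $A_T$ is at most $T^2(3/4)^{k-3}$.
\end{lemma}

\begin{proof}
Add empty probes so that there are always exactly $T-2$. Let $L_i$ be the $i$-th probe that the algorithm makes \emph{when it is run on $h_i$}. This set depends only on $A_1,\ldots,A_i$. By Claim~\ref{claim-escape} and a union bound, except with probability $T^2(3/4)^{k-3}$ we have
\begin{equation}\label{eq-good}
A_t\not\subseteq L_i\qquad\text{whenever } i+2\leq t\leq T.
\end{equation}

Assume \eqref{eq-good}. We show by induction on $i\leq T-2$ that the runs on $h_i,h_{i+1},\ldots,h_T$ are identical up to the moment when they make their $i$-th probe, which is therefore $L_i$. This is clear for $i=1$. Suppose that it holds for some $i<T-2$. The functions $h_{i+1},\ldots,h_T$ differ only on $A_{i+2},\ldots,A_T$, and none of these sets lies in $L_i$. So the runs on these functions get the same answer to $L_i$, and make the same next probe.

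Thus the run on $h_T$ probes $L_1,\ldots,L_{T-2}$, and by \eqref{eq-good} none of them contains $A_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-xos}]
Fix the coins of the algorithm, and answer its queries by probes as in Lemma~\ref{lemma-probe}. When it stops, also probe each of its two output bundles that is medium. This makes at most $q+2=T-2$ probes. If the output on $h_T$ is a traditional equilibrium, then by Proposition~\ref{prop-eq} and Claim~\ref{claim-unique} one of these probes contains $A_T$. By Lemma~\ref{lemma-walk}, this has probability at most $T^2(3/4)^{k-3}$ over the walk. Averaging over the coins, there is a fixed walk on which the success probability obeys the same bound.
\end{proof}

\begin{remark}
We chose $k=\lfloor m/3\rfloor$ for simplicity, and the resulting exponent is smaller than the $2^{3m/8}/\mathrm{poly}(m)$ that the calculation in \cite{DFK} gives for odd $m$. A reader who cares about the exponent can replace Part III by the following theorem of Dinh and Russell \cite[Theorem 1]{DR}. On a connected vertex-transitive graph with $V$ vertices and diameter $d$, finding a local optimum of a real function with probability $2/3$ takes $\Omega(\sqrt V/(d\log V))$ evaluations.

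Take $m=2k+1$. The disjointness graph on $k$-sets is vertex-transitive and has $V\geq 2^m/(m+1)$. It has $d\leq 2k$, since two steps can exchange any one item for another. Any real function becomes a height function after a strictly monotone rescaling, and a probe costs at most $\binom{k+2}{2}$ evaluations. By Proposition~\ref{prop-eq}, a traditional equilibrium yields a local maximum after three more queries. Lemma~\ref{lemma-probe} now gives a lower bound of $2^{m/2}/\mathrm{poly}(m)$ queries for odd $m$, even for randomized algorithms.
\end{remark}

\end{document}
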